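\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.86in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\NIG}{\operatorname{NIG}}
\newcommand{\IG}{\operatorname{InvGamma}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\nuc}{\nu_{\mathrm{can}}}
\newcommand{\betac}{\beta_{\mathrm{can}}}
\newcommand{\qcan}{q_{\mathrm{can}}}
\newcommand{\Lrec}{\mathcal{L}_{\mathrm{rec}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Proof of the Canonical Allocation Theorem\\
for the Evidential Variational Autoencoder}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a normal--inverse-gamma (NIG) latent hierarchy with parameters
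\((\gamma,\nu,\alpha,\beta)\), the latent law stays constant as \((\nu,\beta)\) moves along a fiber \(\beta(1+1/\nu)=c\). Wang proved that each fiber contains exactly one point \((\nuc,\betac)\) of least KL divergence to a given NIG prior, and found that point in closed form. The original argument evaluates the general NIG divergence and then studies its critical points and boundary behavior.

We prove the full theorem without either step. One density ratio and two elementary moments show that, up to a constant, the divergence on the fiber equals
\(\tfrac12\varphi(\nuc/\nu)+\alpha_0\varphi(\betac/\beta)\), where \(\varphi(x)=x-1-\log x\) and \(\alpha_0\) is the prior shape. Existence, uniqueness, and global optimality then follow together from \(\log x\le x-1\). The identity also gives the exact cost of every other allocation. The complete proof is Appendix~\ref{app:main}.
\end{abstract}

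\section{Introduction}

A variational autoencoder is trained to reconstruct its input from a random latent code while keeping the law of that code close to a prior \citep{kingma2014,rezende2014}. In the evidential version, ELVAE, the mean and variance of each latent coordinate are themselves random and follow a normal--inverse-gamma (NIG) law \citep{wang2026elvae}. Reconstruction can see only three combinations of the four NIG parameters, a redundancy already known in deep evidential regression \citep{amini2020,meinert2023}. \citet[Theorem~1]{wang2026theory} showed that the KL term of the objective settles the fourth: it has a unique, explicit minimizer on every fiber of the redundancy.

Wang's proof has two stages. The first computes the divergence between two arbitrary NIG laws from the chain rule, the Gaussian divergence, and the inverse-gamma divergence with its digamma term, as in \citet{soch2016}. The second restricts this formula to a fiber, differentiates it, isolates the positive critical point, and examines both ends of the fiber. \citet{manik2026} report a Lean formalization of the theory, which by their account also relies on the closed-form divergence.

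Both stages can be avoided. After standardization, the difficult terms of the log density ratio have the same distribution at every point of the fiber, so their mean need not be computed. The remaining terms split into a function of \(\nu\) and a function of \(\beta\), and the canonical point minimizes each of the two separately.

The tools are classical. Standardization underlies the reparameterization method \citep{kingma2014,rezende2014}, and its use to discard a constant entropy term is standard for location--scale families \citep{domke2019}. The function \(x-1-\log x\) is Stein's loss \citep{james1961}, also known as the Itakura--Saito divergence, and our splitting is an instance of the tangent-line method for proving inequalities.

This paper provides (1) a direct proof of the canonical allocation theorem for all admissible parameters; (2) an exact formula for the excess divergence along a fiber, which makes Wang's no-loss reduction quantitative; and (3) short derivations of the monotonicity and ceiling results from a single balance equation. The minimizer, the reduction, and the results in (3) are due to Wang. Our contribution is the argument and the gap formula. Proofs follow the main text.

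\section{NIG Fibers in Standardized Coordinates}
\label{sec:fiber}

Let \(\gamma\in\mathbb R\) and \(\nu,\alpha,\beta>0\). A single latent coordinate \(z\) is generated by
\[
\sigma^2\sim\IG(\alpha,\beta),\qquad
\mu\mid\sigma^2\sim\Normal(\gamma,\sigma^2/\nu),\qquad
z\mid\mu,\sigma^2\sim\Normal(\mu,\sigma^2).
\]
The law \(q=\NIG(\gamma,\nu,\alpha,\beta)\) of \((\mu,\sigma^2)\) has density
\begin{equation}
q(\mu,\sigma^2)=
\frac{\sqrt\nu}{\sqrt{2\pi}\,\Gamma(\alpha)\,\sigma^3}
\left(\frac{\beta}{\sigma^2}\right)^{\alpha}
\exp\!\left(-\frac{\beta+\frac\nu2(\mu-\gamma)^2}{\sigma^2}\right).
\label{eq:density}
\end{equation}

\begin{proposition}[Standardized variables]
\label{prop:standard}
Under \(q\), the variables
\[
G=\frac{\beta}{\sigma^2}\sim\operatorname{Gamma}(\alpha,1),
\qquad
\epsilon=\frac{\sqrt\nu\,(\mu-\gamma)}{\sigma}\sim\Normal(0,1)
\]
are independent. The law of \(z\) is determined by \((\gamma,\alpha,c)\), where \(c=\beta(1+1/\nu)\).
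\end{proposition}

These familiar facts are checked in Appendix~\ref{app:standard}. Following Wang, we call \((\gamma,\alpha,c)\) the \emph{quotient state}. Its \emph{fiber} consists of the pairs \((\nu,\beta)\) with \(\nu>0\) and \(\beta=c\nu/(1+\nu)\). We use this constraint in the reciprocal form
\begin{equation}
\frac1\beta=\frac1c+\frac1{c\nu}.
\label{eq:fiber}
\end{equation}
On a fiber, a multiple of \(1/\beta\) can therefore be exchanged for a multiple of \(1/\nu\) at the cost of an additive constant.

\section{Canonical Reduction by an Exact Gap Identity}
\label{sec:main}

Fix a prior \(p_0=\NIG(\gamma_0,\nu_0,\alpha_0,\beta_0)\) with \(\gamma_0\in\mathbb R\) and \(\nu_0,\alpha_0,\beta_0>0\). For \(x>0\), put
\[
\varphi(x)=x-1-\log x.
\]
Recall that \(\varphi(x)\ge0\), with equality only at \(x=1\).

\begin{theorem}[Canonical allocation with exact gap]
\label{thm:main}
Given \((\gamma,\alpha,c)\in\mathbb R\times(0,\infty)^2\), set
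\begin{gather}
B=\frac{\nu_0}{2}+\frac\alpha c
\left[\beta_0+\frac{\nu_0}{2}(\gamma-\gamma_0)^2\right],
\label{eq:B}\\
\nuc=B-\alpha_0-\tfrac12+\sqrt{\left(B-\alpha_0-\tfrac12\right)^2+2B},
\qquad
\betac=\frac{c\,\nuc}{1+\nuc}.
\label{eq:can}
\end{gather}
This pair is an interior point of the fiber and depends real analytically on \((\gamma,\alpha,c)\). With \(\qcan=\NIG(\gamma,\nuc,\alpha,\betac)\), every \(q=\NIG(\gamma,\nu,\alpha,\beta)\) on the fiber satisfies
\begin{equation}
\boxed{\;
\KL(q\|p_0)-\KL(\qcan\|p_0)
=\frac12\,\varphi\!\left(\frac{\nuc}{\nu}\right)
+\alpha_0\,\varphi\!\left(\frac{\betac}{\beta}\right).\;}
\label{eq:gap}
\end{equation}
In particular, \((\nuc,\betac)\) is the unique global minimizer of \(\KL(q\|p_0)\) on the fiber.
\end{theorem}

This is Theorem~1 of \citet{wang2026theory} with the identity \eqref{eq:gap} added. It is proved in Appendix~\ref{app:main}. The role of the square root in \eqref{eq:can} is to solve the \emph{balance equation}
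\begin{equation}
B=\frac{\nuc}{2}+\frac{\alpha_0\betac}{c},
\label{eq:balance}
\end{equation}
whose two terms produce the two terms of \eqref{eq:gap}.

Now let \(\Lrec\) be a reconstruction loss that depends only on the law of \(z\). For a weight \(\lambda>0\), the full and reduced objectives are
\[
\mathcal J_4=\Lrec+\lambda\KL(q\|p_0),
\qquad
\mathcal J_3=\Lrec+\lambda\KL(\qcan\|p_0).
\]

\begin{theorem}[Quantitative no-loss reduction]
\label{thm:reduction}
Let \(\Delta\) denote the right side of \eqref{eq:gap}. Then \(\mathcal J_4=\mathcal J_3+\lambda\Delta\), and
\[
\inf_{\gamma,\alpha,c,\nu}\mathcal J_4=\inf_{\gamma,\alpha,c}\mathcal J_3.
\]
Wherever \(\Lrec\) is finite, \(\mathcal J_4>\mathcal J_3\) unless \(\nu=\nuc\).
\end{theorem}

This contains Theorem~2 of \citet{wang2026theory}. Its proof, and those for the next section, are in Appendix~\ref{app:rest}.

\section{Structural Consequences}
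\label{sec:consequences}

Equation~\eqref{eq:balance} expresses \(B\) as a simple function of the minimizer:
\[
B=h(\nuc),\qquad h(\nu)=\frac\nu2+\frac{\alpha_0\nu}{1+\nu}.
\]
The qualitative behavior of \(\nuc\) can thus be read from \(h\), with no need to differentiate or expand a square root.

\subsection{Monotone transfer and the prior ceiling}

Wang's ranking score is
\[
T=\frac{c}{\alpha\left[(\gamma-\gamma_0)^2+2\beta_0/\nu_0\right]},
\qquad\text{so that}\qquad
B=\frac{\nu_0}{2}\left(1+\frac1T\right).
\]

\begin{proposition}[Monotone transfer]
\label{prop:transfer}
The function \(h\) is an increasing bijection of \((0,\infty)\), and \(0<d\nuc/dB<2\). The map \(T\mapsto1/\nuc\) is an increasing bijection from \((0,\infty)\) onto \((0,M_0)\), where \(M_0=1/h^{-1}(\nu_0/2)\).
\end{proposition}

\begin{corollary}[Behavior of the ceiling]
\label{cor:ceiling}
The ceiling \(M_0\) is the unique positive solution of
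\begin{equation}
(1+M_0)\left(\nu_0-\frac1{M_0}\right)=2\alpha_0.
\label{eq:ceiling}
\end{equation}
With \(\nu_0\) held fixed, it increases strictly with \(\alpha_0\), tends to \(1/\nu_0\) as \(\alpha_0\downarrow0\), and equals \((2\alpha_0+1)/\nu_0-1+O(1/\alpha_0)\) as \(\alpha_0\to\infty\).
\end{corollary}

\subsection{Dependence on the mixing law}

The proof of Theorem~\ref{thm:main} evaluates only one moment of \(G\), namely \(\E G=\alpha\). This has the following consequence.

\begin{remark}[Other Gaussian scale mixtures]
\label{rem:mixing}
Keep the NIG prior and the Gaussian conditionals, but let \(\sigma^2=\beta/G\), where \(G\) has any fixed density \(f\) on \((0,\infty)\) with mean \(\alpha\). If \(\log G\) and \(\log f(G)\) are integrable, then the law of \(z\) is still constant on the fiber \eqref{eq:fiber}, and both the minimizer \eqref{eq:can} and the gap \eqref{eq:gap} are unchanged.
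\end{remark}

\section{Discussion and Conclusion}

The theorem rests on two facts. Motion along a fiber only rescales a fixed pair of random variables, and the fiber is a straight line in the coordinates \((1/\nu,1/\beta)\). The first fact replaces the chain rule, the two component divergences, and the digamma function. The second replaces the critical-point and boundary analysis by two applications of \(\log x\le x-1\). The intermediate expression \eqref{eq:profile} and the quadratic behind \eqref{eq:balance} are equivalent to those of \citet{wang2026theory}, and analyticity is read off the closed form in the same way.

The scope has two limits. First, the proof locates the minimum without computing its value. That value, which is needed to train the quotient state, still involves the digamma function through \(\E\log G\). Second, as in the original work, the reduction concerns the variational family and does not guarantee that a finite network finds the canonical point. When a trained network misses it, however, \eqref{eq:gap} gives the exact amount of divergence that moving to that point would save.

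\appendix

\section{Standardized Variables and the Latent Marginal}
\label{app:standard}

By the definition of the inverse-gamma law, \(G\sim\operatorname{Gamma}(\alpha,1)\). Given \(\sigma^2\), the variable \(\epsilon\) is standard normal, so it is independent of \(G\). Also given \(\sigma^2\), the variable \(z\) is normal with mean \(\gamma\) and variance \(\sigma^2(1+1/\nu)=c/G\). Its law is therefore determined by \((\gamma,\alpha,c)\). This proves Proposition~\ref{prop:standard}.\qed

\section{Proof of the Canonical Allocation Theorem}
\label{app:main}

Fix \((\gamma,\alpha,c)\). Write \(X\doteq Y\) when \(X-Y\) is a finite constant along the fiber. In this notation, \eqref{eq:fiber} gives \(1/\beta\doteq1/(c\nu)\). Expectations are under \(q\).

\paragraph{The density ratio.}
Divide \eqref{eq:density} by the same formula for \(p_0\). The factor \(\sigma^{-3}\) cancels and \(\beta_0/\sigma^2=\beta_0G/\beta\), so
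\[
\log\frac q{p_0}
=\frac12\log\nu+\alpha_0\log\beta
+\underbrace{\frac{\beta_0+\frac{\nu_0}2(\mu-\gamma_0)^2}{\sigma^2}}_{Q}
+\left[(\alpha-\alpha_0)\log G-G-\frac{\epsilon^2}{2}+K\right],
\]
where \(K\) depends only on \(\alpha\) and the prior. Since \(G\sim\operatorname{Gamma}(\alpha,1)\) and \(\epsilon\sim\Normal(0,1)\) at every point of the fiber, the bracket is integrable and its mean is constant. From
\(\E[(\mu-\gamma_0)^2\mid\sigma^2]=(\gamma-\gamma_0)^2+\sigma^2/\nu\) and \(\E[\sigma^{-2}]=\alpha/\beta\), we get
\[
\E Q=\frac{\nu_0}{2\nu}
+\frac\alpha\beta\left[\beta_0+\frac{\nu_0}2(\gamma-\gamma_0)^2\right]
\doteq\frac B\nu.
\]
Hence
\begin{equation}
\KL(q\|p_0)\doteq\frac12\log\nu+\alpha_0\log\beta+\frac B\nu.
\label{eq:profile}
\end{equation}

\paragraph{The splitting.}
Because \(B\) is positive and real analytic, \eqref{eq:can} defines a real-analytic pair with \(\nuc>0\) and \(0<\betac<c\). Isolating the root and squaring gives \(\nuc^2+(2\alpha_0+1)\nuc=2B(1+\nuc)\), which is \eqref{eq:balance} after division by \(2(1+\nuc)\). Substitute \eqref{eq:balance} into \eqref{eq:profile} and use \(1/(c\nu)\doteq1/\beta\):
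\[
\KL(q\|p_0)
\doteq\frac12\left(\log\nu+\frac{\nuc}{\nu}\right)
+\alpha_0\left(\log\beta+\frac{\betac}{\beta}\right)
\doteq\frac12\,\varphi\!\left(\frac{\nuc}{\nu}\right)
+\alpha_0\,\varphi\!\left(\frac{\betac}{\beta}\right).
\]
The last expression is zero at \((\nuc,\betac)\) and positive elsewhere. That point is therefore the unique global minimizer, and the omitted constant is \(\KL(\qcan\|p_0)\). This proves \eqref{eq:gap} and Theorem~\ref{thm:main}.\qed

\section{Proofs for the Reduction and Its Consequences}
\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:reduction}}
By Proposition~\ref{prop:standard}, \(\Lrec\) is constant on each fiber, so \(\mathcal J_3\) is a function of the quotient state. Equation~\eqref{eq:gap} gives \(\mathcal J_4=\mathcal J_3+\lambda\Delta\). The other assertions hold because \(\Delta\) is zero at \(\nu=\nuc\) and positive elsewhere.\qed

\subsection{Proof of Proposition~\ref{prop:transfer}}
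We have \(h(0)=0\) and \(h'(\nu)=\tfrac12+\alpha_0/(1+\nu)^2>\tfrac12\). Thus \(h\) is an increasing bijection of \((0,\infty)\), and \(\nuc=h^{-1}(B)\) has derivative in \((0,2)\). As \(T\) increases from \(0\) to \(\infty\), \(B\) decreases from \(\infty\) to \(\nu_0/2\), so \(1/h^{-1}(B)\) increases from \(0\) to \(M_0\).\qed

\subsection{Proof of Corollary~\ref{cor:ceiling}}
The defining equation \(h(1/M_0)=\nu_0/2\) reads \(1/M_0+2\alpha_0/(1+M_0)=\nu_0\), which is equivalent to \eqref{eq:ceiling}. It forces \(M_0>1/\nu_0\). As a function of \(M_0\), the left side of \eqref{eq:ceiling} is an increasing bijection from \((1/\nu_0,\infty)\) onto \((0,\infty)\). This gives the monotonicity and the limit as \(\alpha_0\downarrow0\). Expanding the product yields
\[
M_0=\frac{2\alpha_0+1}{\nu_0}-1+\frac1{\nu_0M_0}.
\]
The last term is positive, so \(M_0\) grows at least linearly in \(\alpha_0\), and that term is \(O(1/\alpha_0)\).\qed

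\subsection{Proof of Remark~\ref{rem:mixing}}
As before, \(z\mid G\sim\Normal(\gamma,c/G)\). The density of \(\sigma^2=\beta/G\) is \(Gf(G)/\sigma^2\), so
\[
q(\mu,\sigma^2)=\frac{\sqrt\nu}{\sqrt{2\pi}\,\sigma^3}\,Gf(G)\,e^{-\epsilon^2/2}.
\]
In Appendix~\ref{app:main}, the bracket in \(\log(q/p_0)\) becomes \((1-\alpha_0)\log G+\log f(G)-\epsilon^2/2\) plus a constant. Its mean is again finite and constant along the fiber, and \(\E[\sigma^{-2}]=\alpha/\beta\) still holds. The rest of that proof applies unchanged.\qed

\end{document}
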